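# Solidarity in Hiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Stovall's (2021) model, a firm assigns workers to tasks and divides the output among them. A compensation rule satisfies Solidarity in Hiring if new workers never benefit one incumbent while harming another. Allowing firms of any finite size, we characterize this axiom among rules that are efficient, anonymous in both workers and tasks, and independent of null tasks. Such a rule satisfies the axiom if and only if it belongs to a family we call the Two-Tier rules. If the rule is also continuous, then exactly two possibilities remain: it is parametric, with a parametric function that may take the value infinity, or hiring never benefits any incumbent. We prove a similar result for efficient, anonymous, and continuous values of coalitional games. On convex games, such a value satisfies population solidarity if and only if it is population monotonic or parametric in the stand-alone worths.

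## 1 Introduction

How must a firm pay its workers if hiring is never to divide them? A new worker adds to output, but she also competes for tasks and must be paid. If her arrival raises some paychecks and lowers others, then the staff will disagree about whether she should be hired. Stovall (2021) rules this out with the axiom Solidarity in Hiring, which requires the incumbents to gain together or lose together.

For example, consider an agency with two translators, each of whom can handle only a single French contract worth 6. They are paid 3 each. The agency now hires a third translator, who can handle only a German contract, also worth 6. The Egalitarian rule pays $(4,4,4)$, while the Shapley Value rule pays $(3,3,6)$. Both rules satisfy Solidarity in Hiring. A manager who sees merit in each might prefer to pay $(3.5,3.5,5)$, and nothing in this one hiring decision speaks against doing so. But can she extend this compromise to a general rule?

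We show that she cannot, provided the rule is *regular*: it distributes all output, ignores the names of workers and tasks, and ignores tasks at which nobody is productive. A regular rule satisfying Solidarity in Hiring must pay either $(4,4,4)$ or $(3,3,6)$. If the rule is continuous, then this one choice determines which of two families it belongs to.

Stovall verifies Solidarity in Hiring by two unrelated arguments. A Parametric rule satisfies it because one parameter moves everyone's pay. The Shapley Value rule satisfies it because hiring never helps an incumbent. We ask whether the axiom can hold for any other reason, and obtain three results.

First, a regular rule satisfies Solidarity in Hiring if and only if it is a Two-Tier rule (Theorem 1). Such a rule divides workers into seniors and juniors according to their productivities. When seniors are present, they share all the output according to an ordered family of pay scales. When they are absent, hiring other juniors never helps anyone.

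Second, a regular and continuous rule satisfies Solidarity in Hiring if and only if it is parametric or hiring never helps anyone (Theorem 2). The parametric function must in general be allowed to take the value $\infty$. Under Stovall's Boundedness axiom it can be taken to be finite.

Third, the argument extends to efficient, anonymous, and continuous values on several standard domains of coalitional games (Theorem 3).

The principle of solidarity under population changes goes back to Thomson (1983) and Chun (1986). Its link with parametric rules is well understood when the amount to be divided can vary freely. Requiring solidarity under joint changes in the population and in that amount is equivalent to resource monotonicity together with consistency (Chun, 1999; Moreno-Ternero and Roemer, 2006; Alcalde-Unzu et al., 2023). Consistency is in turn the main hypothesis in the parametric representation theorems of Young (1987), Kaminski (2006), and Stovall (2014). These results do not apply here, since output is determined by who is hired. Indeed, the Shapley Value rule shows that their conclusion can fail.

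The closest results in which output is determined by the population concern coalitional games. Chun and Park (2012) characterize equal division of the surplus by efficiency, symmetry, strategic equivalence, and population solidarity. Van den Brink et al. (2016) use population solidarity with other axioms to characterize a class of equal surplus sharing solutions. A separate literature studies the one-directional requirement of population monotonicity (Sprumont, 1990; Moulin, 1992; Dietzenbacher and Dogan, 2025). We assume neither strategic equivalence nor linearity. To our knowledge, it has not been shown before that parametric and population monotonic rules exhaust the possibilities under assumptions like ours.

## 2 Framework

Let $\mathbb N=\{1,2,\dots\}$. For vectors $x$ and $z$, write $x\leqq z$ if the inequality holds in every coordinate. The vectors are *comparable* if $x\leqq z$ or $z\leqq x$. For $a\in\mathbb R$, let $a_+=\max\{a,0\}$.

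### 2.1 Definitions

The model is that of Stovall (2021). A *problem* $(I,T,p)$ consists of nonempty finite sets $I,T\subset\mathbb N$ of workers and tasks, with $|I|\le|T|$, and a productivity matrix $p\in\mathbb R_+^{I\times T}$. Its output is
$$y(I,T,p)=\max\Big\{\sum_{i\in I}p_i^{a(i)} : a:I\to T\text{ is injective}\Big\}.$$
A *rule* $R$ selects for each problem a vector $R(I,T,p)\in\mathbb R_+^I$ whose sum is at most $y(I,T,p)$. Subscripts denote restriction to a set of workers. A task is *null* if every worker has zero productivity at it.

The Egalitarian rule $E$ divides output equally. The Shapley Value rule $SV$ pays the Shapley value of the game $J\mapsto y(J,T,p_J)$.

The *type* $s_i$ of worker $i$ is the list of positive entries of her row $p_i$, in weakly decreasing order. The empty list is the *null type*. Let $\Theta$ be the set of all types. For $s\in\Theta$, let $s^{\max}$ be its largest entry and $|s|$ the sum of its entries, both zero for the null type.

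We maintain three basic axioms.

**Efficiency.** In every problem, total compensation equals $y(I,T,p)$.

**Anonymity.** Renaming the workers and the tasks of a problem changes no worker's compensation.

**Independence of Null Tasks.** When $|T|>|I|$, deleting a null task changes no worker's compensation.

A rule satisfying all three is *regular*.

### 2.2 Firms and Their Sums

Under a regular rule, we may identify problems that differ only in names and null tasks. We call a problem viewed in this way a *firm*, and write $y(F)$ and $R(F)$ for the output and pay vector of firm $F$. We write $F\subset G$, and call $F$ a *subfirm* of $G$, if $F$ is obtained from $G$ by deleting workers. Let $[s]$ denote the firm with a single worker, of type $s$.

The *sum* $F\oplus G$ places $F$ and $G$ on disjoint sets of workers and tasks, with each group having zero productivity at the other's tasks. Thus
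$$y(F\oplus G)=y(F)+y(G).$$
For $c\in\mathbb N$, let $cF$ be the sum of $c$ copies of $F$.

Given a regular rule, a firm $F$ is *even* if its workers of the same type receive the same pay, and *uneven* otherwise. If $F$ is even and type $s$ occurs in it, let $w_F(s)$ be the pay of that type. Stovall's $\pi$-Symmetry axiom says that every firm is even.

## 3 Main Results

The axiom we study is the following.

**Solidarity in Hiring.** For each problem $(I,T,p)$ and nonempty $I'\subset I$, the vectors $R_{I'}(I,T,p)$ and $R(I',T,p_{I'})$ are comparable.

One way to satisfy it is for the comparison always to go in the same direction.

**No Gain from Hiring.** For each problem $(I,T,p)$ and nonempty $I'\subset I$, we have $R_{I'}(I,T,p)\leqq R(I',T,p_{I'})$.

This is population monotonicity in the present setting. It is satisfied by $SV$ (Stovall, 2021, Appendix A; see also Moulin, 1992).

The lemmas cited in this section are stated and proved in Appendix A.

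### 3.1 The Two-Tier Rules

Fix a set of types $\Sigma\subset\Theta$, possibly empty. Call a worker *senior* if her type is in $\Sigma$, and *junior* otherwise. A *pay scale* is a function $w:\Sigma\to[0,\infty]$. A *ladder* is a set of pay scales, any two of which are comparable pointwise.

**Two-Tier Rule.** An efficient rule $R$ is a Two-Tier rule if there are a set $\Sigma$ and a ladder $\mathcal W$ such that, for every problem $(I,T,p)$:

1. If $I$ contains a senior worker, then each junior receives zero, and there is $w\in\mathcal W$ such that each senior $i$ receives $w(s_i)$.
2. If $I$ contains no senior worker, then $R_{I'}(I,T,p)\leqq R(I',T,p_{I'})$ for every nonempty $I'\subset I$.

In the first case, the ladder and Efficiency determine pay uniquely. Everyone is senior under $E$, and everyone is junior under $SV$.

**Theorem 1.** *A regular rule satisfies Solidarity in Hiring if and only if it is a Two-Tier rule.*

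*Proof.* Let $R$ be a Two-Tier rule, and let $I'\subset I$. If $I'$ contains a senior, then the two pay vectors are comparable because $\mathcal W$ is a ladder. If $I$ contains a senior but $I'$ does not, then the pay of everyone in $I'$ falls to zero. If $I$ contains no senior, then the second part of the definition applies.

Conversely, let $R$ be regular and satisfy Solidarity in Hiring. If every firm is even, set $\Sigma=\Theta$. Otherwise, take $\Sigma$ from Lemma 3. Let $\mathcal F$ be the class of firms containing a senior. In either case, every firm in $\mathcal F$ is even and pays its juniors zero, and the second part of the definition holds. It remains to construct the ladder.

For $F,G\in\mathcal F$, write $F<G$ if $w_F(s)<w_G(s)$ for some type $s$ occurring in both. Since $\mathcal F$ is closed under sums, Lemma 4 shows that $<$ has no cycles. Every partial order extends to a linear order (Szpilrajn, 1930), so there is a linear order $\trianglelefteq$ on $\mathcal F$ whose strict part contains $<$. For $F\in\mathcal F$ and $s\in\Sigma$, define
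$$\hat w_F(s)=\sup\{w_G(s): G\trianglelefteq F,\ s\text{ occurs in }G\},$$
with $\sup\emptyset=0$. These scales increase with $F$, so they form a ladder. If $s$ occurs in both $F$ and $G$, and $G\trianglelefteq F$, then $w_G(s)\le w_F(s)$. Hence $\hat w_F(s)=w_F(s)$ for every senior type $s$ in $F$. ∎

Theorem 1 shows that there is only one way to combine a ladder with No Gain from Hiring in a regular rule. The workers on the ladder must have absolute priority over everyone else.

### 3.2 The Extended Parametric Rules

A sharp boundary between seniors and juniors is excluded by the next axiom.

**Continuity.** For fixed $I$ and $T$, the function $p\mapsto R(I,T,p)$ is continuous.

This axiom also allows a ladder to be indexed by a real number.

**Extended Parametric Rule.** Let $f:\Theta\times\mathbb R_+\to[0,\infty]$ be continuous and weakly increasing in its second argument. Suppose $f(s,0)=0$ for every $s$, and $\lim_{\lambda\to\infty}f(s,\lambda)=\infty$ for every non-null $s$. The associated rule pays worker $i$ the amount $f(s_i,\lambda)$, where $\lambda$ solves
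$$\sum_{j\in I}f(s_j,\lambda)=y(I,T,p).$$

When $f$ is finite, this is a Parametric rule in Stovall's sense. For instance, the functions $\lambda$, $\lambda|s|$, and $\lambda s^{\max}$ give $E$ and his rules proportional to average and maximum productivity.

**Theorem 2.** *A regular and continuous rule satisfies Solidarity in Hiring if and only if it is an Extended Parametric rule or satisfies No Gain from Hiring. These two cases are mutually exclusive. In the first case, $f$ can be chosen finite if no worker is ever paid more than her maximum productivity.*

The last condition is the upper half of Stovall's Boundedness axiom, which requires $\min_t p_i^t\le R_i(I,T,p)\le\max_t p_i^t$.

*Proof.* Both kinds of rule clearly satisfy Solidarity in Hiring. To see that the cases are exclusive, consider the problem from the introduction:
$$I=T=\{1,2,3\},\qquad p_1=p_2=(6,0,0),\qquad p_3=(0,6,0). \tag{1}$$
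All three workers have the same type, so an Extended Parametric rule pays $(4,4,4)$. Without worker 3, the first two receive 3 each. Alone, worker 3 receives 6. Thus No Gain from Hiring and Efficiency force $(3,3,6)$.

Now let $R$ be regular and continuous and satisfy Solidarity in Hiring. Suppose some firm is uneven. By Lemma 5, either hiring never raises an incumbent's pay or it never lowers it. In (1), the pay of worker 1 falls from 6 to 3 when worker 2 joins her. So $R$ satisfies No Gain from Hiring.

Suppose instead that every firm is even, and take $g$ and $J_s$ from Lemma 6. A firm of $n$ workers with identical rows of type $s$ pays each at most $|s|/n$. Hence $g(s,0)=\inf J_s=0$. Set
$$f(s,\lambda)=g(s,\lambda)+(\lambda-2)_+.$$
This function has the required properties. It represents $R$ because every firm is paid according to $g(\cdot,\lambda)$ for some $\lambda\in[1,2]$. If pay never exceeds maximum productivity, then $g(s,\lambda)\le\sup J_s\le s^{\max}$, so $f$ is finite. ∎

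Thus problem (1) alone reveals the family to which such a rule belongs. Even without Continuity, Theorem 1 allows only two pay vectors in that problem: $(4,4,4)$ if the common type is senior, and $(3,3,6)$ if it is junior. In particular, no proper weighted average of two rules, one from each family in Theorem 2, satisfies Solidarity in Hiring.

### 3.3 Coalitional Games

The proof of Theorem 2 uses little about the assignment technology, and it extends to settings with synergies among workers.

A *game* is a pair $(N,v)$, where $N\subset\mathbb N$ is finite and nonempty and $v:2^N\to\mathbb R$ satisfies $v(\emptyset)=0$. The sum of games on disjoint player sets $N$ and $N'$ is given by
$$(v\oplus v')(J)=v(J\cap N)+v'(J\cap N').$$
A domain of games is *admissible* if it is closed under renaming players, taking subgames, taking sums, and taking convex combinations of games with the same players. The domain of all games is admissible, as are the domains of monotone, superadditive, convex, and concave games.

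A *value* $\varphi$ assigns a vector in $\mathbb R^N$ to each game in the domain. Efficiency, anonymity, and continuity have their usual meanings. The value satisfies *population solidarity* if $\varphi_J(N,v)$ and $\varphi(J,v|_J)$ are comparable for every game and every nonempty $J\subset N$.

**Theorem 3.** *An efficient, anonymous, and continuous value on an admissible domain satisfies population solidarity if and only if at least one of the following holds:*

*(a) The arrival of new players never raises an incumbent's payoff.*

*(b) The arrival of new players never lowers an incumbent's payoff.*

*(c) There is a function $g$ with values in $[-\infty,\infty]$, continuous and weakly increasing in its second argument, such that every game $(N,v)$ has a $\lambda\in\mathbb R$ with $\varphi_i(N,v)=g(v(\{i\}),\lambda)$ for all $i\in N$.*

*Proof.* Each condition implies population solidarity. For the converse, read "game" for "firm," $v(N)$ for output, and $v(\{i\})$ for the type of $i$. The proofs of Lemmas 1, 2, 4, 5, and 6 do not use Lemma 3 or the nonnegativity of pay. Besides the axioms, they use only these facts:

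- Output is additive across sums, and deleting workers commutes with taking sums.
- A one-worker firm is determined by the worker's type.
- Two firms with the same workers are joined by a line segment. A worker whose one-worker subfirm is identical at both ends keeps her type along it.
- There is a countable dense set of firms.

All four hold on an admissible domain. So Lemma 5 gives (a) or (b) if some game is uneven, and Lemma 6 gives (c) otherwise. ∎

On convex games, the two-player unanimity game excludes (a). An efficient, anonymous, and continuous value there satisfies population solidarity if and only if it is population monotonic in the sense of Sprumont (1990) or has the form (c).

On all games, monotone games, or superadditive games, only (c) remains. In the three-player majority game, an efficient and anonymous value gives a player $0$ alone, $1/2$ in a pair, and $1/3$ in the grand coalition. This excludes both (a) and (b).

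## 4 Other Rules and Axioms

We now give examples showing that the hypotheses of Theorems 1 and 2 are needed. We then relate our results to two further axioms of Stovall.

### 4.1 Other Compensation Rules

**Example 1. Infinite values are needed in Theorem 2.** Let
$$f(s,\lambda)=\frac{\lambda}{1+s^{\max}-\lambda}\quad\text{for }\lambda<1+s^{\max},$$
and let $f(s,\lambda)=\infty$ otherwise. The resulting rule is regular. It is continuous because total pay, where finite, is jointly continuous in $(p,\lambda)$ and strictly increasing in $\lambda$.

Suppose this rule were a Parametric rule in Stovall's sense, with a finite function $f'$ of a worker's row and a parameter. Let $p_1=(2,0,0)$, $p_2=(0,0,0)$, and $p_3=(0,b,0)$, with $b\ge1$. Alone, worker 1 receives $2=f'(p_1,\lambda_0)$ for some $\lambda_0$. With all three present, the parameter of $f$ is below 1. So worker 1 receives less than $1/2$, worker 3 less than $1/b$, and worker 2 more than $b$. Since worker 1's pay has fallen, the parameter of $f'$ is below $\lambda_0$. Hence $f'(p_2,\lambda_0)>b$ for every $b\ge1$, a contradiction.

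**Example 2. Continuity is needed in Theorem 2.** Call a worker senior if $s_i^{\max}>6$. Divide output equally among the seniors if there are any, and use $SV$ otherwise. This is a regular Two-Tier rule. It pays $(3,3,6)$ in (1), and $(8,8,8)$ when all productivities are doubled. So it belongs to neither family in Theorem 2.

The next two examples give four continuous rules satisfying Solidarity in Hiring, each of which violates just one part of regularity. Under each rule, among problems whose workers all have type $(6)$, there is one with unequal pay and one in which hiring helps an incumbent. This type can then be neither senior nor junior, so the conclusions of both theorems fail.

**Example 3. Three simple violations of regularity.**

- *Efficiency:* pay zero when $|I|=1$, and use $SV$ otherwise.
- *Independence of Null Tasks:* use $SV$ when $|T|=3$, and $E$ otherwise.
- *Anonymity of workers:* give all output to worker 1 when she is present, and use $SV$ otherwise.

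**Example 4. Anonymity of tasks is needed.** This rule treats task 1 specially. By adding null tasks, assume that $T$ contains task 1 and at least one other task. Set
$$\alpha_i=\max_{t\ne1}p_i^t,\qquad \beta_i=(p_i^1-\alpha_i)_+,\qquad \alpha=\sum_i\alpha_i,\qquad\beta=\max_i\beta_i,$$
and let $e=\alpha+\beta-y\ge0$. Define
$$R_i=\min\Big\{1,\frac y\alpha\Big\}\,\alpha_i+\int_e^\infty\frac{\mathbf 1\{\beta_i>u\}}{|\{j:\beta_j>u\}|}\,du,$$
where the first term is zero if $\alpha=0$, and $0/0=0$ in the integrand. The integral is a truncation of the airport formula of Littlechild and Owen (1973). Total pay is $\min\{\alpha,y\}+(y-\alpha)_+=y$. The rule is continuous, anonymous in workers, and independent of null tasks.

We claim that hiring a worker $j$ never lowers $e$. If she is not assigned task 1, then output rises by at most $\alpha_j$. If she is, then the incumbents produce at most $y-\beta$, since they could add at least $\beta$ by using task 1 themselves. In either case output rises by at most $\alpha_j+(\beta_j-\beta)_+$, which is the increase in $\alpha+\beta$. This proves the claim.

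It follows that hiring any group weakly lowers each incumbent's integral. If $y\ge\alpha$ before hiring, then her first term also weakly falls. If $y<\alpha$ before hiring, then the incumbents' integrals are zero both before and after, and their first terms move in a common direction. So Solidarity in Hiring holds. The rule pays $(3,3,6)$ in (1), but $(4,4,4)$ when tasks 1 and 3 are interchanged.

**Example 5. A Parametric rule that is regular, continuous, and bounded.** Let $s^{(k)}$ be the $k$th entry of $s$, or zero if there is none. Set $f(s,1/k)=s^{(k)}$ for $k\in\mathbb N$ and interpolate linearly. Set $f(s,0)=0$, and $f(s,\lambda)=\lambda s^{(1)}$ for $\lambda\ge1$. Thus everyone is paid as if assigned to her $k$th best task, for a common and possibly fractional $k$.

If $n$ workers choose tasks in turn, then each obtains one of her $n$ best. Hence $\sum_i s_i^{(n)}\le y\le\sum_i s_i^{(1)}$, and we may take $\lambda\in[1/n,1]$. Since $n\le|T|$, this gives Boundedness. Continuity follows from the joint continuity of $f$ in $(p_i,\lambda)$, the compactness of this interval, and the uniqueness of the pay vector.

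### 4.2 Other Axioms

**Independence of Unassigned Tasks.** Deleting tasks that appear in no optimal assignment changes no worker's compensation.

**Constant Productivity.** A worker who produces the same amount at every task is paid that amount.

The first axiom reduces a type to a single number, and the two together eliminate the parametric case.

**Proposition 1.** *Let $R$ be regular and continuous and satisfy Solidarity in Hiring and Independence of Unassigned Tasks. Then $R$ satisfies No Gain from Hiring, or it is an Extended Parametric rule whose function depends on $s$ only through $s^{\max}$. If $R$ also satisfies Constant Productivity, then it satisfies No Gain from Hiring.*

*Proof.* By Theorem 2, we may suppose that $R$ is Extended Parametric, with function $f$. For non-null $s$, let $\bar s$ be the one-entry type $(s^{\max})$. For the null type, let $\bar s=s$.

We first show that the last two workers of $K\oplus[s]\oplus[\bar s]$ are paid equally, for any firm $K$. This is immediate for null $s$. Otherwise, by Continuity we may assume that $s$ has a unique largest entry, and that each worker of $K$ has a task at which she alone is productive. Then every worker produces a positive amount in every optimal assignment. So among the tasks at which the worker of $[s]$ is productive, only her best is ever assigned. Deleting the others gives $K\oplus[\bar s]\oplus[\bar s]$, where Anonymity yields the claim.

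Let $\bar R$ be the Extended Parametric rule with function $(s,\lambda)\mapsto f(\bar s,\lambda)$. Fix a firm $F$ whose workers have types $s_1,\dots,s_n$. Let $\lambda_c$ be a parameter used by $R$ for the firm
$$cF\oplus\bigoplus_{l=1}^n\big([s_l]\oplus[\bar s_l]\big),$$
and set $z^c_l=f(s_l,\lambda_c)$. By the claim, $z_l^c=f(\bar s_l,\lambda_c)$. Thus $z^c$ is comparable with both $R(F)$ and $\bar R(F)$. Efficiency gives
$$(c+2)\sum_l z^c_l=c\,y(F)+2\sum_l s_l^{\max},$$
so $\sum_l z_l^c\to y(F)$ as $c\to\infty$. Hence $z^c$ converges to both $R(F)$ and $\bar R(F)$, and $R=\bar R$.

Finally, let $p_1=p_2=(1,0,0)$ and $p_3=(1,1,1)$. Then $\bar R$ pays each worker $2/3$, whereas Constant Productivity requires that worker 3 receive 1. ∎

Boundedness implies Constant Productivity. So Example 5 shows that Independence of Unassigned Tasks is needed for the last conclusion.

## 5 Discussion

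Our proofs replicate firms, and so they require the rule to be defined for arbitrarily many workers. We have not determined what survives when firm size is bounded. In particular, it would be interesting to know how large a firm must be before a given compromise in problem (1) leads to a violation.

We also follow Stovall in allowing several workers to be hired at once. Comparability is not transitive, so our arguments do not cover the version of the axiom that concerns only one hire at a time.

Finally, the second family in Theorem 2 is described by an inequality rather than a formula. It is a convex set containing the Shapley Value rule, and we leave a description of its extreme points open.

## Appendix

## A Proofs of the Lemmas

Throughout, $R$ is regular and satisfies Solidarity in Hiring. Continuity is assumed only in Lemmas 5 and 6.

We repeatedly use the following consequence of the axioms. Let $F\subset G$. If the workers of $F$ receive at most $y(F)$ in total in $G$, then none of them is paid more in $G$ than in $F$. If they receive at least $y(F)$, then none is paid less. In either case,
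$$\sum_{l\in F}|R_l(G)-R_l(F)|=\Big|\sum_{l\in F}R_l(G)-y(F)\Big|. \tag{2}$$

### A.1 Mixing Firms

Replication is a classical device (Debreu and Scarf, 1963; Thomson, 1983). We use it to vary continuously the proportions in which several firms are combined.

Fix a list of firms $(F_1,\dots,F_k)$, regarded as having disjoint workers. For $m\in\mathbb N^k$, let
$$M(m)=m_1F_1\oplus\dots\oplus m_kF_k.$$
By Anonymity, all copies of a worker $l$ receive the same pay $x_l(m)$ in $M(m)$. Let
$$d_h(m)=\sum_{l\in F_h}x_l(m)-y(F_h)$$
be the net transfer to one copy of $F_h$. Efficiency gives
$$\sum_h m_hd_h(m)=0. \tag{3}$$
Call the list *rigid* if $x(m)$ does not depend on $m$.

**Lemma 1.**

*(i) The function $x$ extends to a continuous function on $(0,\infty)^k$ that is invariant to rescaling $m$.*

*(ii) If the list is rigid, then $x_l(m)=R_l(F_h)$ for every $h$ and $l\in F_h$.*

*(iii) Suppose the list is not rigid and includes the firm $[s]$, with worker $o$. Then $x_i(m)=x_o(m)$ for every $m$ and every worker $i$ of type $s$ in any firm of the list.*

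*Proof.* (i) For $c\in\mathbb N$, each of the $c$ copies of $M(m)$ in $M(cm)$ receives exactly its own output. So (2) gives $x(cm)=x(m)$. This defines $x$ on positive rational vectors, and (3) continues to hold.

Any two such vectors can be rescaled to integer vectors with $m\leqq m'$, in which case $M(m)\subset M(m')$. Hence any two values of $x$ are comparable. Using comparability and then (3), we obtain for all positive rational $m$ and $m'$
$$\big(\min_h m_h\big)\,\|x(m)-x(m')\|_1\le\Big|\sum_h m_h\big(d_h(m)-d_h(m')\big)\Big|=\Big|\sum_h(m'_h-m_h)\,d_h(m')\Big|.$$
Taking $m'=(1,\dots,1)$ shows that $x$, and hence $d$, is bounded on the rational points of any compact subset of $(0,\infty)^k$. The same inequality then shows that $x$ is Lipschitz on those points. So $x$ extends continuously.

(ii) If $x$ is constant, then so is $d$. Since (3) holds for all $m$, we have $d=0$. Now apply (2).

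(iii) Take $m,m'\in\mathbb N^k$. For large $c$, we realize $M(2m)$ as a subfirm of $M(cm')$ as follows. Identify every summand of $M(2m)$, except for one copy of $[s]$, with a separate copy of itself in $M(cm')$. Identify the remaining copy of $o$ with a copy of $i$ in a summand not yet used. This is legitimate because deleting the other workers of that summand leaves $[s]$.

On passing to the larger firm, this last worker's pay changes by $x_i(m')-x_o(m)$. For every worker $l$ of the list, some copy of $l$ has a change of $x_l(m')-x_l(m)$. Solidarity in Hiring gives the first inequality below, and interchanging $m$ and $m'$ gives the second:
$$\begin{aligned}
\big(x_l(m')-x_l(m)\big)\big(x_i(m')-x_o(m)\big)&\ge0,\\
\big(x_l(m')-x_l(m)\big)\big(x_i(m)-x_o(m')\big)&\le0.
\end{aligned}$$
By (i), both hold for all $m,m'\in(0,\infty)^k$.

Suppose $x_i(m)\ne x_o(m)$. For $m'$ near $m$, the second factors in the two inequalities are nonzero and have the same sign. Hence $x(m')=x(m)$. This argument applies at every point of the level set of $x$ through $m$, so that set is open. It is also closed, and $(0,\infty)^k$ is connected. Thus $x$ is constant, a contradiction. ∎

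### A.2 Uneven Firms

In this subsection, fix an uneven firm $H$. Let $i$ and $j$ be workers of $H$ with the same type $s$ such that $\gamma=R_i(H)-R_j(H)>0$. Let $S=[s]$.

**Lemma 2.** *The list $(H,S)$ is rigid.*

*Proof.* Suppose not. By Lemma 1(iii), $i$, $j$, and the worker of $S$ are paid equally in $cH\oplus S$. Let
$$\delta_c=\sum_{l\in H}|x_l(c,1)-R_l(H)|.$$
Then $\delta_c\ge\gamma$. By (2) and (3),
$$c\,\delta_c=|d_2(c,1)|=|x_i(c,1)-y(S)|\le\delta_c+|R_i(H)-y(S)|.$$
This is impossible for large $c$. ∎

Call a firm $K$ *passive* if $i$ and $j$ are paid differently in $H\oplus S\oplus K$, and *active* otherwise. By Lemma 1(ii) and (iii), the difference in their pay is always either $\gamma$ or $0$, and
$$K_1\oplus\dots\oplus K_k\text{ is passive}\iff(H,S,K_1,\dots,K_k)\text{ is rigid}. \tag{4}$$
Applying Lemma 1(ii) to both $(H,S,A\oplus B)$ and $(H,S,A,B)$ gives
$$R(A\oplus B)=\big(R(A),R(B)\big)\quad\text{whenever }A\oplus B\text{ is passive}. \tag{5}$$

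**Lemma 3.** *Let $\Sigma$ be the set of types $u$ such that $[u]$ is active. Every firm containing a type in $\Sigma$ is even and pays zero to all types outside $\Sigma$. In every other firm, no worker is paid more than she is in any subfirm containing her.*

*Proof.* We proceed in seven steps.

**Step 1.** *Let $G$ be active and $c\in\mathbb N$. In $cH\oplus S\oplus G$, each copy of $H$ receives at most $y(H)-\gamma$, the worker of $S$ receives at most $y(S)$, and each worker $l$ of a passive subfirm $K\subset G$ receives at most $R_l(K)$.*

The list $(H,S,G)$ is not rigid, so $x_i=x_j$ everywhere. By (2) and Lemma 1(i), we have $|d_1|\ge\gamma$ everywhere, and thus $d_1$ has constant sign. Since pay is nonnegative, (3) gives $c\,d_1(c,1,1)\le y(S)+y(G)$ for every $c$. So the sign is negative, which proves the first assertion.

In the subfirms $cH\oplus S$ and $cH\oplus S\oplus K$, everyone is paid as in her own summand, by rigidity. On passing from either to $cH\oplus S\oplus G$, the workers of $H$ lose in total. Hence nobody gains, which proves the other assertions.

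**Step 2.** *A sum of passive firms is passive.*

Suppose $K_1$ and $K_2$ are passive but their sum is active. By Step 1, each summand of $H\oplus S\oplus K_1\oplus K_2$ receives at most its output, and $H$ receives strictly less. This contradicts Efficiency.

**Step 3.** *A subfirm of a passive firm is passive.*

Suppose $K$ is passive and $K'\subset K$ is active. On passing from $cH\oplus S\oplus K'$ to $cH\oplus S\oplus K$, the workers of $H$ gain in total, so nobody loses. Thus in the smaller firm, the workers of $K'$ receive at most $\sum_{l\in K'}R_l(K)\le y(K)$. Step 1 and Efficiency now give
$$0\le-c\gamma+y(K)-y(K'),$$
which fails for large $c$.

**Step 4.** *A firm is passive if and only if it contains no type in $\Sigma$.*

Necessity follows from Step 3. Conversely, let the workers of $K$ have types $u_1,\dots,u_n\notin\Sigma$. By Step 2, $D=[u_1]\oplus\dots\oplus[u_n]$ is passive. Suppose $K$ is active. Then $D\oplus K$ is active by Step 3, so the list $(H,S,[u_1],\dots,[u_n],K)$ is not rigid by (4).

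Consider $cH\oplus S\oplus D\oplus K$. By Lemma 1(iii), the workers of $K$ receive the same total as those of $D$. By Step 1, this total is at most $y(D)$. Efficiency gives
$$0\le-c\gamma+y(D)-y(K),$$
which again fails for large $c$.

**Step 5.** *Every active firm is even.*

Suppose $G$ pays two workers of some type $s'$ differently, and let $S'=[s']$. Suppose the list $(H,S,G,S')$ is not rigid. By (4) and Step 1, $H\oplus S$ receives less than its output in $H\oplus S\oplus G\oplus S'$. Since $H$ was an arbitrary uneven firm, the same argument with $G$ in its place shows that $G\oplus S'$ also receives less than its output. This contradicts Efficiency. So the list is rigid, and $G$ is passive by (4) and Step 3.

**Step 6.** *An active firm pays zero to every type outside $\Sigma$.*

Let $G$ be active and contain a type $u\notin\Sigma$. Let $C_n$ be the firm of $n$ workers with identical rows of type $u$. It is passive by Step 4, and it pays each worker at most $|u|/n$.

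The firm $M=H\oplus S\oplus C_n\oplus G$ is active, and therefore even. Apply Step 1 to the active firm $C_n\oplus G$. In $M$, each of $H$, $S$, and $C_n$ receives at most its output, and $w_M(u)\le|u|/n$. So $G$ receives at least its output, and
$$w_G(u)\le w_M(u)\le|u|/n.$$
Since $n$ is arbitrary, $w_G(u)=0$.

**Step 7.** *If $A$ is passive and $A'\subset A$, then no worker gains on passing from $A'$ to $A$.*

Suppose someone gains. Then $y(A)>0$, so $A$ contains a non-null type $u\notin\Sigma$. Define $C_n$ as in Step 6, with $n$ so large that $|u|/n<u^{\max}$. The worker of $C_1$ loses on passing to $C_n$. Both $A'\oplus C_1$ and $A\oplus C_n$ are passive. By (5), passing from the first to the second makes one worker gain and another lose, contrary to Solidarity in Hiring.

Steps 4 through 7 prove the lemma. ∎

### A.3 Even Firms

For even firms, write $F<G$ if $w_F(s)<w_G(s)$ for some type $s$ occurring in both. The next lemma plays the role that the absence of rings plays in Alcalde-Unzu et al. (2023).

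**Lemma 4.** *The relation $<$ has no cycles on any class of even firms that is closed under sums.*

*Proof.* Suppose $F_1<F_2<\dots<F_k<F_1$, with indices taken modulo $k$. Let $M=F_1\oplus\dots\oplus F_k$, which is even.

Suppose $F_h$ receives at most its output in $M$. Choose $s$ with $w_{F_h}(s)<w_{F_{h+1}}(s)$. Then
$$w_M(s)\le w_{F_h}(s)<w_{F_{h+1}}(s).$$
So one worker of $F_{h+1}$ loses and none gains. Hence $F_{h+1}$ receives strictly less than its output.

By Efficiency, some summand does receive at most its output. Going around the cycle, every summand receives strictly less than its output. This contradicts Efficiency. ∎

### A.4 Consequences of Continuity

**Lemma 5.** *Suppose $R$ is continuous and some firm is uneven. Then either hiring never raises an incumbent's pay, or it never lowers it.*

*Proof.* We use the notation of Section A.2. Let $K$ be any firm, with $n$ workers. Write $nS$ and $K$ on common sets of workers and tasks, and let $(K_r)_{r\in[0,1]}$ be the line segment from the first to the second.

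The difference between the pay of $i$ and $j$ in $H\oplus S\oplus K_r$ is continuous in $r$ and takes values in $\{0,\gamma\}$. By Lemmas 2 and 1(ii), it equals $\gamma$ at $r=0$. So it equals $\gamma$ at $r=1$, and $K$ is passive.

Thus (5) holds for all firms. If someone gained on passing from $A'$ to $A$, and someone lost on passing from $B'$ to $B$, then $A'\oplus B'\subset A\oplus B$ would violate Solidarity in Hiring. ∎

**Lemma 6.** *Suppose $R$ is continuous and every firm is even. Let $J_s=\{w_F(s): s\text{ occurs in }F\}$. There is a function $g:\Theta\times\mathbb R\to[-\infty,\infty]$, continuous and weakly increasing in its second argument, such that:*

*(i) every firm $F$ has a $\lambda\in[1,2]$ with $R_l(F)=g(s_l,\lambda)$ for all $l\in F$;*

*(ii) $g(s,0)=\inf J_s$, and $g(s,\lambda)\le\sup J_s$ for all $\lambda$.*

*Proof.* Write $F\prec G$ if the workers of $F$ receive more than $y(F)$ in $F\oplus G$. We have
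$$F<G\ \Longrightarrow\ F\prec G\ \Longrightarrow\ F<F\oplus G<G. \tag{6}$$
For the first implication, suppose $F\prec G$ fails. Then $F$ receives at most its output in $F\oplus G$, and $G$ receives at least its output. So $w_G(s)\le w_{F\oplus G}(s)\le w_F(s)$ for every common type $s$. For the second implication, note that if $F\prec G$, then some worker of $F$ gains and some worker of $G$ loses in the sum.

Let $<^*$ be the transitive closure of $<$. It is irreflexive by Lemma 4. We construct a numerical index by the countable dense set argument of Debreu (1954). Let $Q_1,Q_2,\dots$ enumerate the firms with rational productivities.

Suppose $F<G$. Then (6) gives $F\prec F\oplus G\prec G$. By Continuity, these two strict inequalities persist when the middle firm is replaced by a sufficiently close $Q_n$. Applying (6) again gives $F<^*Q_n<^*G$. Therefore the index
$$\ell(F)=1+\sum_{n:\,Q_n<^*F}2^{-n}\in[1,2]$$
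satisfies $\ell(F)<\ell(G)$ whenever $F<G$.

Define
$$g(s,\lambda)=\sup\{w_G(s): s\text{ occurs in }G,\ \ell(G)\le\lambda\},$$
with the supremum of the empty set taken to be $\inf J_s$. This function is weakly increasing in $\lambda$ and satisfies (ii). If $s$ occurs in both $F$ and $G$, and $\ell(G)\le\ell(F)$, then $w_G(s)\le w_F(s)$. So $g(s,\ell(F))=w_F(s)$, which proves (i).

It remains to show continuity in $\lambda$. Let $F$ have $n$ workers, including a worker $l$ of type $s$. Write $F$ and $n[s]$ on common sets of workers and tasks, so that $l$ has the same row in both. Along the segment joining them, her type remains $s$ and her pay moves continuously from $w_F(s)$ to $y([s])$. Thus $J_s$ is a union of intervals with a common point, and so it is an interval.

The range of $g(s,\cdot)$ contains $J_s$ and lies in its closure in $[-\infty,\infty]$. Hence the range is also an interval. A monotone function whose range is an interval has no jumps, so $g(s,\cdot)$ is continuous. ∎
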